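# Unbiased numerical approximation of the invariant measure of ergodic SDEs under Hörmander's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth stochastic differential equations on the torus that satisfy Hörmander's bracket condition, we construct one-step methods of any prescribed weak order that preserve the invariant measure exactly for all sufficiently small stepsizes. The noise may be degenerate, the dynamics may be non-reversible, and the invariant density is never used. A step evaluates the coefficients and finitely many of their derivatives at the current point, or the coefficients alone at a bounded number of points. The methods are stochastic Taylor schemes with a modified noise law, built from a universal density that is not elementary in general. When the invariant measure is unique, their time averages have no asymptotic bias. Using variable steps and weighted averages, we extend the exactness to $\mathbb R^d$, assuming polynomial bounds on the coefficients and brackets and an invariant measure with positive density and finite moments. For Langevin dynamics with a bounded, possibly non-conservative force, we give a closed-form scheme with one force evaluation per step. Finally, we show that the bracket condition cannot be dropped, and that a bounded number of evaluations cannot make the transition law exact.

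**Keywords:** stochastic differential equations, invariant measure, ergodicity, Hörmander's condition, weak convergence, Langevin dynamics.

**AMS subject classification:** 65C30, 60H35, 60H07, 37M25

## 1 Introduction

This paper concerns the long time simulation of the Itô system

$$dX=f(X)\,dt+\sum_{i=1}^m g_i(X)\,dW_i,\qquad X(0)=x\in E,\tag{1}$$

where $E$ is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$, $m\ge1$, and $f,g_i$ are smooth. A one-step method with stepsize $h$ computes $X_{n+1}$ from $X_n$ and from independent, identically distributed random inputs. We write $P\phi(x)=\mathbb E(\phi(X_1)\mid X_0=x)$. The method has local weak order $p$ if $P\phi(x)-\mathbb E\phi(X(h))=\mathcal O(h^{p+1})$ for smooth $\phi$. If (1) has a unique invariant measure $\mu$ and the method is ergodic, its bias is

$$e(\phi,h)=\lim_{n\to\infty}\frac1n\sum_{j<n}\phi(X_j)-\int\phi\,d\mu .\tag{2}$$

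Under standard hypotheses, weak order $p$ gives $e(\phi,h)=\mathcal O(h^p)$ [17, 23]. Abdulle, Vilmart and Zygalakis [1] showed that the order of the bias can be raised independently of $p$. For elliptic or hypoelliptic equations on the torus, they reach any finite order by modifying the drift. Their modification is expressed through the invariant density, and ergodicity of the modified scheme is assumed. They also observe that the bias can be removed entirely for the Ornstein–Uhlenbeck process. Later work on postprocessing and order conditions [25, 14, 7] gives efficient schemes of finite order for Gibbs measures.

Two classical approaches give zero bias. Metropolis corrections [21, 6] and piecewise deterministic samplers [3] require the invariant density or its logarithmic gradient, which is usually unavailable out of equilibrium. Exact simulation reproduces the whole transition law, using a random number of operations. It was developed for scalar equations in [2] and for uniformly elliptic systems in [5]; see [4] for recent bounds on the expected cost, and [8] for a related treatment of Langevin dynamics with a gradient force.

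We ask whether zero bias is possible in the hypoelliptic setting of [1], with an unknown density and a fixed number of evaluations of the coefficients per step. Our results are as follows.

- On $\mathbb T^d$, under Hörmander's condition, for every $p$ and all small $h$, there is a method of weak order $p$ that preserves every invariant measure of (1). It uses derivatives of $f,g$ at $X_n$ only. If $\mu$ is unique, the method is ergodic and $e(\phi,h)=0$ (Theorem 3.3). A derivative-free version exists (Corollary 3.4).
- On $\mathbb R^d$, under the polynomial bounds and the conditions on $\mu$ in Assumption 4.1, a variable-step version gives unbiased weighted averages (Theorem 4.2).
- For Langevin-type equations with a bounded nonlinearity, there is a closed-form exact scheme without stepsize restriction (Theorem 5.1).
- Without the bracket condition, finitely many evaluations may be insufficient. No bounded number of evaluations gives the exact transition law, even for scalar equations (Theorems 6.1 and 6.2).

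We know of no published method with the first property for general degenerate noise. The cost we count is the number of evaluations of $f$ and $g$. The general scheme also needs to evaluate a universal density and its derivatives, and to sample a law built from them. We treat these operations as given, like a table of Runge–Kutta coefficients, and make no claim that they are cheap.

Our method modifies the law of the noise so that $P-I=\mathcal LK$, where $\mathcal L$ is the generator of (1) and $K$ is an integral operator. Exactness follows at once from this identity. The difficulty is to make $P$ a nonnegative kernel that depends only on local data. The identity is dual to the mean value formulas behind walk-on-spheres methods [9], which have the form $P-I=K\mathcal L$. We also use the lifting idea of Rothschild and Stein [22], the algebraic description of weak schemes in [13, 16], and, in Section 5, drift-dependent sign changes as in [12].

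Section 2 fixes the framework, and Section 3 contains the main results. Section 4 treats $\mathbb R^d$, Section 5 the closed-form example, and Section 6 the impossibility results. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Setting

We identify vector fields with first order operators. Put $V_i=g_i$ for $i\ge1$ and $V_0=f-\frac12\sum_i g_i'g_i$. Then

$$\mathcal L=f\cdot\nabla+\tfrac12gg^T:\nabla^2=V_0+\tfrac12\sum_{i\ge1}V_i^2 .$$

The index $0$ has weight $|0|=2$, and the other indices have weight $1$. The weight of a word or an iterated bracket is the sum of the weights of its indices. The fields $V_i$ themselves count as brackets.

**Assumption 2.1.** The coefficients are smooth on $\mathbb T^d$. For some $r\ge2$, the iterated brackets of $V_0,\dots,V_m$ of weight at most $r$ span $\mathbb R^d$ at every point.

By compactness, this is Hörmander's condition, under which every invariant measure has a smooth density [11]. The field $V_0$ may be used in the span, so the transition laws need not have densities. The condition is generic already for $m=1$ [15].

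Throughout, we fix an integer $p\ge1$ and set

$$N=4p+3r+4 .$$

### 2.2 Stochastic Taylor maps and their noise

Consider the algebra spanned by the words $\alpha$ in the letters $e_0,\dots,e_m$, with words of weight greater than $N$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $\mathfrak h$ be the ideal generated by $e_1,\dots,e_m$. Then $\mathfrak g=\mathbb Re_0\oplus\mathfrak h$.

Choose a basis $(e_I)$ of $\mathfrak g$ consisting of $e_0$ and of brackets in $\mathfrak h$. Write the coordinates as $w=(w_I)=(t,y)\in\mathbb R\times\mathfrak h$, and give $w_I$ and $\partial_I=\partial/\partial w_I$ the weight $|I|$ of $e_I$. Set

$$(\delta_\lambda w)_I=\lambda^{|I|}w_I,\qquad \|w\|=\max_I|w_I|^{1/|I|},\qquad \omega=\sum_{e_I\in\mathfrak h}|I| .$$

Define

$$S(w)=\exp(y)\exp(te_0)=\sum_\alpha S_\alpha(w)\,\alpha .$$

Each $S_\alpha$ is a homogeneous polynomial of weight $|\alpha|$. Let $Y_i$ be the vector field in the variable $w$ determined by $Y_iS=e_iS$. For $i\ge1$, it is a right-invariant field of the group $\exp\mathfrak h$ and involves neither $t$ nor $\partial_t$. Also $Y_0=\partial_t+[e_0,y]\cdot\nabla_y$. These fields are polynomial and divergence free, and $Y_i$ lowers weights by $|i|$.

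Let $\mathbf w_t=(t,y_t)$ be the diffusion started at $0$ with generator

$$\mathcal A_0=Y_0+\tfrac12\sum_{i\ge1}Y_i^2 .$$

The variables $S_\alpha(\mathbf w_t)$ are the iterated Stratonovich integrals of time and Brownian motion.

**Lemma 2.2.** *The vector $y_1$ has a density $\Gamma_1$ in the Schwartz class. For every $\varepsilon\in(0,1)$, its first and second derivatives are bounded by $C_\varepsilon\Gamma_1^{1-\varepsilon}$.*

By scaling, $y_t$ has the density

$$\Gamma(t,y)=t^{-\omega/2}\Gamma_1(\hat y),\qquad \hat y=\delta_{1/\sqrt t}\,y,\tag{3}$$

and $\mathcal A_0^*\Gamma=0$ for $t>0$. Adjoints are taken with respect to $dw$. The function $\Gamma$ depends only on $m$ and $N$.

For a word $\alpha=e_{i_1}\cdots e_{i_k}$, put $V_\alpha=V_{i_1}\cdots V_{i_k}$. The stochastic Taylor map is

$$\Psi_N(x,w)=\sum_{|\alpha|\le N}S_\alpha(w)\,V_\alpha\mathrm{id}(x),$$

where the empty word contributes $x$. The operators $V_i,\mathcal L$ act on $x$, and $Y_i,\mathcal A_0$ act on $w$. From $Y_iS=e_iS$ we obtain, for $i\ge1$,

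$$(V_i-Y_i)\Psi_N=\sum_{|\alpha|=N}S_\alpha\,V_iV_\alpha\mathrm{id},\qquad(\mathcal L-\mathcal A_0)\Psi_N=\sum_{N-1\le|\alpha|\le N}S_\alpha\,\mathcal LV_\alpha\mathrm{id}.\tag{4}$$

Moreover, $\partial_I\Psi_N(x,0)=V_I(x)$, the bracket of vector fields corresponding to $e_I$.

We call a map $\Psi$ *admissible* if $\Psi-\Psi_N$ is periodic in $x$ and if this difference and its $x$-derivatives of order at most two are smooth in $w$ near $0$, have jointly continuous $w$-derivatives, and vanish to infinite order at $w=0$. The main example is $\Psi=\Psi_N$.

### 2.3 A criterion for ergodicity

**Lemma 2.3.** *Let $P$ be a Markov kernel on $E$. Suppose that each point has an open neighbourhood $U$, a ball $B_U$ and a constant $c>0$ such that*

$$P(x,\cdot)\ge c\,\mathrm{Leb}|_{B_U}\qquad(x\in U).\tag{5}$$

*Let $\mu$ be an invariant probability measure. If some connected open set $B\subset\operatorname{supp}\mu$ has positive mass under every invariant probability measure, then $\mu$ is the only one.*

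*If in addition $E=\mathbb T^d$, $P$ is Feller and $\inf_xP(x,\{x\})>0$, then $P^n(x,\cdot)\to\mu$ geometrically in total variation, uniformly in $x$. Time averages of bounded measurable functions then converge almost surely from every initial point.*

## 3 Main results: exact preservation of invariant measures

### 3.1 Transferring the generator to the noise variables

The bracket condition allows the error terms in (4) to be written as derivatives with respect to $w$.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $\Psi$ be admissible. There are $\varrho\in(0,1]$, $C_0>0$ and vector fields*

$$R_i=\sum_{|I|\le r}c_{iI}(x,w)\,\partial_I,\qquad i=0,\dots,m,$$

*with the following properties for $\|w\|\le\varrho$. The map $w\mapsto\Psi(x,w)$ is a submersion. For every derivative $\partial^\beta$ in $w$ of order at most two and weight $|\beta|$,*

$$|\partial^\beta c_{iI}(x,w)|\le C_0\|w\|^{N-1-|\beta|}.\tag{6}$$

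*With $Z_i=Y_i+R_i$ and $\mathcal A_x=Z_0+\frac12\sum_{i\ge1}Z_i^2$, every smooth $\phi$ satisfies*

$$\mathcal L(\phi\circ\Psi)=\mathcal A_x(\phi\circ\Psi).\tag{7}$$

*Proof.* Let $J(x,w)$ be the matrix with columns $\partial_I\Psi$, $|I|\le r$. It has rank $d$ at $w=0$. By compactness, it has rank $d$ for $\|w\|\le\varrho$ if $\varrho$ is small. For an $\mathbb R^d$-valued function $v(x,w)$, set

$$v^\sharp=\sum_{|I|\le r}\big(J^T(JJ^T)^{-1}v\big)_I\,\partial_I,$$

so that $v^\sharp\Psi=v$. Define successively

$$R_i=(V_i\Psi-Y_i\Psi)^\sharp\quad(i\ge1),\qquad R_0=\Big(\mathcal L\Psi-Y_0\Psi-\tfrac12\sum_{i\ge1}Z_i^2\Psi\Big)^\sharp .\tag{8}$$

Then $Z_i\Psi=V_i\Psi$ for $i\ge1$, and $\mathcal A_x\Psi=\mathcal L\Psi$. By the chain rule, both sides of (7) equal

$$\phi'(\Psi)\,\mathcal L\Psi+\tfrac12\sum_{i\ge1}\phi''(\Psi)(V_i\Psi,V_i\Psi).$$

Say that a function has order $j$ if its Taylor series at $w=0$ contains only monomials of weight at least $j$. By (4) and admissibility, the coefficients of $R_i$, $i\ge1$, have order $N$. Hence

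$$(Z_i^2-Y_i^2)\Psi=Y_i(R_i\Psi)+R_i(V_i\Psi)$$

has order $N-1$. So does $(\mathcal L-\mathcal A_0)\Psi$, and therefore so do the coefficients of $R_0$. Taylor's formula gives (6), uniformly in $x$. $\square$

### 3.2 Construction of the modified noise

Set $q=\omega+3$ and $\nu=h^{-p-1}$. For $t>0$, define

$$G=\Gamma^{1/q},\qquad\tau(t)=t^p+(t/h)^\nu,\qquad u=(G-\tau)_+,\qquad k=u^q .\tag{9}$$

The function $k$ is $C^2$ on $\{t>0\}$ and vanishes outside $D=\{t>0:\ G\ge\tau\}$. All integrals in $w$ below are over $t>0$. We also set

$$Q_0=\mathcal A_0^*k,\qquad\bar Q=(1+h^p)Q_0+h^p\,\Gamma\,\mathbf 1_{t\le2h}.$$

These functions depend only on $m,r,p$ and $h$.

The power $1/q$ in (9) is essential to our argument. Subtracting a threshold directly from $\Gamma$ would require errors small enough to compensate for the factor $t^{-\omega/2}$, and $\omega$ grows much faster than $N$.

**Proposition 3.2.** *Let $R_0,\dots,R_m$ be smooth fields of the form in Lemma 3.1 that satisfy (6) for $\|w\|\le\varrho$. Let $\mathcal A$ be the corresponding operator. There is $h_0>0$, depending only on $C_0,\varrho,m,r,p$, such that the following holds for $h\le h_0$.*

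*The set $D$ lies in $\{\|w\|\le\varrho/2,\ t\le h+h^{p+1}\}$. The function $Q=\mathcal A^*k$ is a probability density, and*

$$\tfrac q2\,u^{q-1}\tau'\le Q\le\bar Q .\tag{10}$$

*For every smooth $\Phi$,*

$$\int k\,\mathcal A\Phi\,dw=\int Q\,\Phi\,dw-\Phi(0).\tag{11}$$

*Proof.* The constants below do not depend on $h$.

*Step 1: estimates on $D$.* Since $q\ge\omega$, formula (3) gives $G\le Ct^{-1/2}$ for $t\le1$, and $G\le Ch^{-1/2}$ for $t\ge h$. A point of $D$ with $t\ge h$ thus satisfies $(t/h)^\nu\le Ch^{-1/2}$. For small $h$, this forces $t\le h+h^{p+1}$. In particular, $t\le2h$ and $\nu\le Ct^{-p-1}$ on $D$.

On $D$ we also have $\Gamma_1(\hat y)\ge t^{\omega/2+pq}$. By Lemma 2.2, for every $\varepsilon>0$,

$$1+|\hat y|\le C_\varepsilon t^{-\varepsilon},\qquad|\nabla\Gamma_1(\hat y)|+|\nabla^2\Gamma_1(\hat y)|\le C_\varepsilon t^{-\varepsilon}\,\Gamma_1(\hat y).$$

Hence $\|w\|\le C_\varepsilon t^{1/2-\varepsilon}$ on $D$, which proves the inclusion.

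Let $T$ denote any product of at most two of the fields $Y_1,\dots,Y_m$ and $\partial_I$, $|I|\le r$. The empty product is allowed. These fields are polynomial and homogeneous, and each lowers weights by at most $r$. Put $\theta=\tau^q$. We have

$$p/t\le\tau'/\tau\le\nu/t,\qquad 0\le\theta''\le q\nu\,\theta'/t .$$

Together with (3), these bounds give, on $D$,

$$|T\Gamma|\le Ct^{-r-1/2}\,\Gamma,\qquad|T\theta|\le Ct^{-p-2}\,\theta' .\tag{12}$$

*Step 2: the perturbation.* Expand $\mathcal A^*-\mathcal A_0^*$ using $Z_i^*=-Y_i-R_i-\operatorname{div}R_i$. The result is a finite sum of terms $cT$. By (6), each coefficient satisfies $|c|\le C\|w\|^{N-r-2}$, the worst one being $Y_i\operatorname{div}R_i$. Since $N-r-2=4p+2r+2$, we obtain

$$|c|\le Ct^{2p+r+1/2}\quad\text{on }D.\tag{13}$$

The coefficients $c_{iI}$ obey the same bound.

*Step 3: positivity.* Write $k=F(\Gamma,\theta)$, where $F(a,b)=(a^{1/q}-b^{1/q})_+^q$. This function is homogeneous of degree one. On $D$, its first derivatives are $F_a=(u/G)^{q-1}$ and $F_b=-(u/\tau)^{q-1}$. Its Hessian is the nonnegative form

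$$\frac{q-1}{q}\,u^{q-2}G\tau\,\Big(\frac{da}a-\frac{db}b\Big)^2 .$$

Apply $\mathcal A^*$ to $F(\Gamma,\theta)$. By Euler's identity, its zeroth order term is accounted for by $F_a\mathcal A^*\Gamma+F_b\mathcal A^*\theta$. Using $\mathcal A_0^*\Gamma=0$ and $\mathcal A_0^*\theta=-\theta'$, and putting $\psi=\log(G/\tau)$, we find on $D$

$$Q=q\,u^{q-1}\tau'\,(1+\epsilon)+\frac{q(q-1)}2\,u^{q-2}G\tau\sum_{i\ge1}(Z_i\psi)^2,\tag{14}$$

where

$$\epsilon=\frac{G\,(\mathcal A^*-\mathcal A_0^*)\Gamma}{q\,\tau'\,\Gamma}-\frac{(\mathcal A^*-\mathcal A_0^*)\theta}{\theta'} .$$

Formula (14) also gives $Q_0$, with $\epsilon=0$ and $Y_i$ in place of $Z_i$.

Now use (12), (13), $G\le Ct^{-1/2}$, $\tau'\ge t^{p-1}$ and $r\ge2$. They yield

$$|\epsilon|\le Ct^{2p+r+1/2}\big(t^{-r-p}+t^{-p-2}\big)\le Ct^{p+1/2},$$

$$|R_i\psi|\le Ct^{2p+r+1/2}\big(t^{-r-1/2}+t^{-p-2}\big)\le Ct^{p+1/2}.$$

For small $h$ we thus have $|\epsilon|\le h^p\le\frac12$, which proves the lower bound in (10). For the upper bound, note that

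$$(Z_i\psi)^2\le(1+h^p)(Y_i\psi)^2+(1+h^{-p})(R_i\psi)^2$$

and that $u^{q-2}G\tau\le\Gamma$ on $D$. Hence $Q\le(1+h^p)Q_0+Ch^{p+1}\Gamma\le\bar Q$ on $D$, for small $h$. Outside $D$, both $Q$ and $Q_0$ vanish.

*Step 4: the source at the origin.* We have $0\le\Gamma-k\le q\tau\Gamma^{1-1/q}$ everywhere. By (3), for every $j$ and $t\le1$,

$$\int(\Gamma-k)(1+\|w\|)^j\,dy\le C_j\,\tau(t).\tag{15}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_s(t)=\chi(t/s)$. The function $\chi_sk$ is $C^2$ with compact support, and

$$\mathcal A^*(\chi_sk)=\chi_sQ-\chi_s'k+E_s .$$

Here $E_s$ collects the terms of $\mathcal A^*-\mathcal A_0^*$ in which a derivative falls on $\chi_s$. For a single field $T$, we have $|Tk|\le C(t^{-r-1/2}+t^{-p-2})\Gamma$ on $D$. With (13), this gives $|E_s|\le C\,\Gamma\,\mathbf 1_{s\le t\le2s}$. Integration by parts therefore yields

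$$\int\chi_sk\,\mathcal A\Phi\,dw=\int\chi_sQ\,\Phi\,dw-\int\chi_s'k\,\Phi\,dw+\mathcal O(s).$$

As $s\to0$, the last integral tends to $\Phi(0)$, by (15) and because the time slices of $D$ shrink to the origin. Taking $\Phi=1$, monotone convergence gives $\int Q\,dw=1$. Dominated convergence then gives (11). $\square$

### 3.3 The integrator

The case $R_i=0$ of Proposition 3.2 shows that $Q_0$ is a probability density. Thus $\bar Q$ has mass

$$c_h=1+h^p+2h^{p+1}.$$

Let $Q_x=\mathcal A_x^*k$, extended by zero outside $D$. Draw $\xi_n$ with density $\bar Q/c_h$ and $U_n$ uniformly in $[0,1]$, all independently, and set

$$X_{n+1}=\begin{cases}\Psi(X_n,\xi_n)&\text{if }\ U_n\,\bar Q(\xi_n)<Q_{X_n}(\xi_n),\\[2pt] X_n&\text{otherwise.}\end{cases}\tag{16}$$

The probability of the second case is $1-1/c_h\le3h^p$, whatever the value of $X_n$.

**Theorem 3.3.** *Let Assumption 2.1 hold, let $p\ge1$, and let $\Psi$ be admissible. For all sufficiently small $h$, the method (16) has the following properties.*

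1. *Every invariant probability measure of (1) is invariant for the method.*
2. *It has weak order $p$. More precisely, $\|P\phi-e^{h\mathcal L}\phi\|_\infty\le Ch^{p+1}\|\phi\|_{C^3}$.*
3. *If (1) has a unique invariant probability measure $\mu$, then the law of $X_n$ converges geometrically to $\mu$ in total variation, with constants that may depend on $h$. For every initial point and every bounded measurable $\phi$, we have $e(\phi,h)=0$ almost surely.*

*For $\Psi=\Psi_N$, a step uses only $f,g$ and their derivatives of order at most $N+1$ at the point $X_n$.*

*Proof.* The last assertion follows from (8). Indeed, $\Psi_N$ contains derivatives of order at most $N-1$, the operator $\mathcal L$ adds two, and all other differentiations are in $w$.

*Invariance.* Define

$$K\phi(x)=\int k(w)\,\phi(\Psi(x,w))\,dw .$$

For smooth $\phi$, this is a $C^2$ function of $x$. Since $k$ does not depend on $x$ and $\Psi(x,0)=x$, equations (7) and (11) give

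$$\mathcal LK\phi(x)=\int Q_x(w)\,\phi(\Psi(x,w))\,dw-\phi(x).$$

By (10), the method (16) therefore satisfies

$$P\phi=\phi+c_h^{-1}\,\mathcal LK\phi .\tag{17}$$

If $\mu$ is invariant for (1), then $\int\mathcal LK\phi\,d\mu=0$. Hence $\mu P=\mu$.

*Weak order.* Let $\Phi=\phi\circ\Psi_N$ and $v_t(x)=\mathbb E\,\Phi(x,\mathbf w_t)$. Suppose that $\|\phi\|_{C^3}\le1$. By (4) and the chain rule, for all $w$,

$$|(\mathcal L-\mathcal A_0)\Phi|\le C\|w\|^{N-1}(1+\|w\|)^C .$$

Since $\mathbb E\|\mathbf w_t\|^j=C_jt^{j/2}$, it follows that $\partial_tv_t=\mathcal Lv_t+\mathcal O(t^{(N-1)/2})$, with $v_0=\phi$. Duhamel's formula gives $v_h=e^{h\mathcal L}\phi+\mathcal O(h^{(N+1)/2})$. Consequently,

$$\int_{t\le h}\Gamma\,\mathcal L\Phi\,dw=\int_0^h\mathcal Lv_t\,dt=e^{h\mathcal L}\phi-\phi+\mathcal O(h^{p+1}).$$

Replacing $\Gamma\mathbf 1_{t\le h}$ by $k$ changes the left side by $\mathcal O(h^{p+1})$. For $t\le h$, this follows from (15) and $\int_0^h\tau\,dt\le2h^{p+1}$. For $t>h$, it follows from $k\le\Gamma$ and the bound $t\le h+h^{p+1}$ on $D$. By admissibility, replacing $\Psi_N$ by $\Psi$ on $D$ also costs $\mathcal O(h^{p+1})$. Thus

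$$\mathcal LK\phi=e^{h\mathcal L}\phi-\phi+\mathcal O(h^{p+1}).$$

This quantity is $\mathcal O(h)$, and $c_h=1+\mathcal O(h^p)$. So (17) proves the local estimate. Global order $p$ on bounded time intervals follows by telescoping, since $e^{t\mathcal L}$ is bounded on $C^3$ there.

*Ergodicity.* We check the hypotheses of Lemma 2.3. The kernel is Feller because $Q_x(w)$ is continuous in $x$ and dominated by $\bar Q$. Also $P(x,\{x\})\ge1-1/c_h>0$.

Fix $w_*$ with $u(w_*)>0$. By (10), $Q_x$ is bounded below near $w_*$, uniformly in $x$. The submersion $\Psi(x,\cdot)$ depends continuously on $x$ in $C^1$. The inverse function theorem therefore gives (5).

Since $\mu$ has a smooth density, its support contains an open ball $B$. If $\pi_h$ is invariant for the method, assertion 2 gives $\int\mathcal L\phi\,d\pi_h=\mathcal O(h)$ for smooth $\phi$. Every weak limit point of $\pi_h$ as $h\to0$ is then invariant for (1), and so equals $\mu$. Consequently, for small $h$, every invariant probability measure of the method charges $B$. Lemma 2.3 completes the proof. $\square$

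The threshold on $h$ needed for assertions 1 and 2, when $\Psi=\Psi_N$, depends only on bounds for finitely many derivatives of $f,g$ and on a lower bound for $\sum_{|I|\le r}V_IV_I^T$. One method and one stepsize therefore serve a whole neighbourhood of equations.

### 3.4 A derivative-free version

**Corollary 3.4.** *Under Assumption 2.1, there is an admissible $\Psi$ for which a step of (16) uses the values of $f$ and $g$ at no more than $2(N+3)^d+1$ points, and none of their derivatives.*

*Proof.* Take a smooth $\vartheta$ with compact support in $(-1,1)^d$ and $\sum_{l\in\mathbb Z^d}\vartheta(\cdot-l)=1$. Let $\Delta_j=2^{-j^2}$. For a smooth periodic function $v$, let $\Pi_{j,l}v$ be its tensor product Lagrange interpolant at the nodes $\Delta_j(l+\{0,\dots,N+1\}^d)$. Set

$$v^{(j)}(x)=\sum_l\vartheta(x/\Delta_j-l)\,\Pi_{j,l}v(x).$$

The interpolants reproduce polynomials of degree $N+1$, so $\|v^{(j)}-v\|_{C^{N+1}}\le C\Delta_j$. All derivatives of $v^{(j)}$ at a given point are determined by at most $(N+3)^d$ values of $v$.

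Let $\Psi^{(j)}$ be the Taylor map with coefficients $f^{(j)},g^{(j)}$. Take a smooth dyadic partition of unity $(\chi_j)_{j\ge0}$ on $(0,1]$, with $\chi_j$ supported in $(2^{-j-1},2^{-j+1})$ and $|\chi_j^{(a)}|\le C_a2^{ja}$. Define

$$\Psi=\sum_j\chi_j(t)\,\Psi^{(j)}\quad(t>0),\qquad\Psi=\Psi_N\quad(t\le0).$$

Since $2^{ja}\Delta_j\to0$ for every $a$, this map is admissible. Once $\xi_n$ is drawn, at most two indices $j$ contribute. By (8), the step requires only derivatives of $\Psi$ at $(X_n,\xi_n)$ and the values $f(X_n),g(X_n)$. $\square$

## 4 Extension to $\mathbb R^d$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 4.1.**

1. The coefficients and all their derivatives have polynomial growth.
2. For some $r\ge2$ and $a,c>0$, we have $\sum_{|I|\le r}V_I(x)V_I(x)^T\ge c\langle x\rangle^{-a}I_d$.
3. Equation (1) has an invariant probability measure $\mu$ with a positive density and finite moments of all orders.

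The first two conditions hold whenever $f,g$ are polynomial and the brackets span $\mathbb R^d$ at every point. Indeed, the algebraic sets on which the brackets of weight at most $r$ fail to span decrease with $r$ and have empty intersection, so one of them is empty. The Gram determinant is then a positive polynomial, and such a polynomial is bounded below by some $c\langle x\rangle^{-a}$.

We slow the dynamics at infinity. Let $\ell(x)=\langle x\rangle^{-\kappa}$, and let $\Psi$ be the Taylor map of the equation with coefficients $\ell^2f,\ \ell g$. Its generator is $\ell^2\mathcal L$.

**Theorem 4.2.** *Under Assumption 4.1, for $\kappa$ large enough and then $h$ small enough, there is a method of the form (16) with this map $\Psi$ that uses derivatives of $f,g$ of order at most $N+1$ at $X_n$ only and has the following property. For every initial point and every $\phi\in L^1(\mu)$,*

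$$\frac{\sum_{j<n}\ell(X_j)^2\,\phi(X_j)}{\sum_{j<n}\ell(X_j)^2}\longrightarrow\int\phi\,d\mu\qquad\text{almost surely.}$$

*Proof.* We first establish (6) and (7) for $\ell^2\mathcal L$, uniformly in the base point. Below, the exponent $a$ may increase from line to line but does not depend on $\kappa$. The constants $C,c$ may depend on $\kappa$.

Fix $z$, and put $\lambda=\ell/\ell(z)$. The derivatives of $\lambda^{\pm1}$ at $z$ are bounded independently of $z$. The fields of $\lambda^2\mathcal L$ are

$$\tilde V_i=\lambda V_i\quad(i\ge1),\qquad\tilde V_0=\lambda^2V_0-\tfrac12\sum_{i\ge1}\lambda\,(V_i\lambda)\,V_i .$$

The finitely many derivatives of these fields that we need are bounded at $z$ by $C\langle z\rangle^a$. Inverting these relations expresses every bracket of the $V_i$ of weight at most $r$ through such brackets of the $\tilde V_i$, with coefficients bounded at $z$ by $C\langle z\rangle^a$. Hence the matrix $\tilde J$ of their Taylor map $\tilde\Psi$ satisfies

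$$\det(\tilde J\tilde J^T)(z,w)\ge c\langle z\rangle^{-a}\qquad\text{for }\|w\|\le c\langle z\rangle^{-a}.$$

The coefficients $\tilde c_{iI}$ defined by (8) at $x=z$ are rational in $w$. Their denominators are powers of this determinant. Their numerators contain only monomials of weight at least $N-1$, with coefficients bounded by $C\langle z\rangle^a$. On the above ball, they therefore satisfy (6) with $C_0=C\langle z\rangle^a$.

We have $\Psi(x,w)=\tilde\Psi(x,\delta_{\ell(z)}w)$. By homogeneity of the $Y_i$, identity (7) holds for $\ell^2\mathcal L$ at $x=z$ with

$$c_{iI}(z,w)=\ell(z)^{|i|-|I|}\,\tilde c_{iI}(z,\delta_{\ell(z)}w).$$

These functions satisfy (6) with $C_0=C\langle z\rangle^a\ell(z)^{N-r}$. For $\kappa\ge a$, this constant is bounded in $z$, and the estimates hold on a fixed ball $\|w\|\le\varrho$. On that ball, $\Psi(z,\cdot)$ is a submersion and $|\Psi(z,w)-z|\le C$.

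Proposition 3.2 now applies with one $h_0$ for all $z$. As in (17), the resulting method satisfies

$$P\phi=\phi+c_h^{-1}\ell^2\mathcal LK\phi .$$

The jumps are bounded, so $K$ maps $C_c^\infty$ into itself. Thus the finite measure $\ell^{-2}\mu$ is invariant for $P$.

Condition (5) follows as before. Lemma 2.3 with $B=\mathbb R^d$ shows that the normalization of $\ell^{-2}\mu$ is the unique invariant probability measure. Birkhoff's theorem gives the assertion for Lebesgue almost every initial point. From any initial point, the first accepted move occurs after a geometric number of steps and has an absolutely continuous law. The assertion therefore holds everywhere. $\square$

## 5 An example in closed form: Langevin dynamics

When the nonlinearity acts in the directions of the noise, Gaussian densities can replace $\Gamma$. Consider

$$dX=\big(AX+B\,b(X)\big)\,dt+B\,dW,\tag{18}$$

where $b$ is locally Lipschitz, $|b|\le M$ for some $M>0$, and the columns of $B,AB,A^2B,\dots$ span the state space. Coordinates whose basis vectors lie in the kernel of $A$ may be taken periodic, provided $b$ is periodic in them. This class contains

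$$dz=v\,dt,\qquad dv=\big(F(z)-\gamma v\big)\,dt+\sigma\,dW\tag{19}$$

on $\mathbb T^d\times\mathbb R^d$, for any smooth force $F$, whether or not it is a gradient.

Fix $\delta>0$. For $0<t\le\delta$, set

$$B_t=e^{tA}B,\qquad\varepsilon_t=\tfrac12\sqrt{t/\delta},\qquad C_t=\int_0^t(1-\varepsilon_s)B_sB_s^T\,ds,$$

$$\lambda_t=\frac{\varepsilon_t}2\operatorname{tr}(B_t^TC_t^{-1}B_t)+\frac{M^2}{\varepsilon_t},\qquad H(t)=\exp\Big(-\int_0^t\lambda_s\,ds\Big).$$

For a vector $\zeta$, write $\eta=B_t^TC_t^{-1}\zeta$ and

$$a_t(\zeta)=\frac{\varepsilon_t}2|\eta|^2+\frac{M^2}{\varepsilon_t}.$$

Then $a_t$ has mean $\lambda_t$ under $\mathcal N(0,C_t)$, and $|b\cdot\eta|\le a_t(\zeta)$. One step of the scheme is as follows.

1. Draw $T\in(0,\delta]$ with $\mathbb P(T>t)=H(t)$ for $t<\delta$.
2. If $T=\delta$, draw $\zeta\sim\mathcal N(0,C_\delta)$ and set $X_{n+1}=e^{\delta A}X_n+\zeta$.
3. If $T<\delta$, draw $\zeta$ with density $a_T/\lambda_T$ relative to $\mathcal N(0,C_T)$. Set $X_{n+1}=e^{TA}X_n\pm\zeta$, choosing the plus sign with probability

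$$\frac12\Big(1+\frac{b(X_n)\cdot\eta}{a_T(\zeta)}\Big).$$

The law in step 3 is elementary. In coordinates that whiten $\zeta$ and diagonalize $|\eta|^2$, it is a mixture of the standard Gaussian and of laws in which one coordinate is replaced by a symmetrized $\chi_3$ variable. For (19), all matrix computations reduce to $2\times2$ blocks.

**Theorem 5.1.** *Suppose that (18), under the conditions above, has an invariant probability measure $\mu$. For every $\delta>0$, it is the unique invariant probability measure of this scheme. Time averages of $\phi\in L^1(\mu)$ converge almost surely to $\int\phi\,d\mu$ from every initial point.*

*The stepsize $h=\mathbb ET$ is comparable to $\delta$ as $\delta\to0$. For $\phi\in C_b^\infty$,*

$$P\phi=\phi+h\mathcal L\phi+\mathcal O(h^2\langle x\rangle^2).$$

*Proof.* Let $\bar C_t=\int_0^tB_sB_s^T\,ds$. Its determinant is analytic in $t$ and positive for $t>0$. Since $C_t\ge\bar C_t/2$, on bounded time intervals we have

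$$\operatorname{tr}(B_t^TC_t^{-1}B_t)\le2(\log\det\bar C_t)'\le C/t .$$

Thus $\lambda$ is integrable, and $\int_0^\delta\lambda_t\,dt$ is bounded for $\delta\le1$. This shows that $h=\int_0^\delta H\,dt$ is comparable to $\delta$.

For $\phi\in C_b^\infty$, let $\mathcal S_t\phi(x)=\mathbb E\phi(e^{tA}x+\zeta)$ with $\zeta\sim\mathcal N(0,C_t)$. Direct differentiation and Gaussian integration by parts give

$$\begin{aligned}(\mathcal L-\partial_t)\mathcal S_t\phi&=\mathbb E\Big[\nabla\phi\cdot B_tb(x)+\tfrac{\varepsilon_t}2\,B_tB_t^T:\nabla^2\phi\Big]\\&=\mathbb E\Big[\big(b(x)\cdot\eta+a_t(\zeta)-\lambda_t\big)\,\phi\Big],\end{aligned}$$

where $\phi$ and its derivatives are evaluated at $e^{tA}x+\zeta$. Put $K=\int_0^\delta H(t)\mathcal S_t\,dt$. Since $H'=-\lambda H$, integration by parts in $t$ yields

$$\phi+\mathcal LK\phi=H(\delta)\mathcal S_\delta\phi+\int_0^\delta H(t)\,\mathbb E\big[(a_t(\zeta)+b(x)\cdot\eta)\,\phi\big]\,dt=P\phi .$$

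The last equality holds because $a_t$ is even and $\eta$ is odd in $\zeta$.

The function $K\phi$ belongs to $C_b^2$, and $\mathcal LK\phi=P\phi-\phi$ is bounded. Itô's formula in stationarity gives $\int\mathcal LK\phi\,d\mu=0$, so $\mu P=\mu$. Each $P(x,\cdot)$ is equivalent to Lebesgue measure. Uniqueness follows, and Birkhoff's theorem extends to every initial point after one step.

Finally, $\mathcal S_t\phi-\phi$ and its first two derivatives are $\mathcal O(t\langle x\rangle)$. Hence $\mathcal LK\phi=h\mathcal L\phi+\mathcal O(h^2\langle x\rangle^2)$. $\square$

## 6 Limits of exactness

In this section, a *method* is any measurable randomized procedure that computes $X_1$ from $X_0$ by adaptively chosen evaluations. One evaluation returns the coefficients and finitely many of their derivatives at one point. There is no restriction on other computations.

### 6.1 The bracket condition cannot be dropped

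On $\mathbb T^2$, with $y\in[-\frac12,\frac12)$, consider

$$dz=dt,\qquad dy=\big(a(y)+b(z)\big)\,dt+\sigma(y)\,dW .\tag{20}$$

The smooth functions $a,\sigma$ are fixed. We take $a(y)=-y$ for $|y|\le\frac13$, and $\sigma=0$ for $|y|\le\frac14$ with $\sigma>0$ elsewhere. Let $\|b\|_\infty<\frac18$.

The strip $|y|\le\frac14$ is invariant, and by the support theorem and compactness it is reached almost surely. Inside it, trajectories converge to the graph of

$$\gamma_b(z)=\int_0^\infty e^{-s}b(z-s)\,ds .$$

Thus (20) has a unique invariant probability measure $\mu_b$, the law of $(z,\gamma_b(z))$ with $z$ uniform.

**Theorem 6.1.** *Let $\mathcal U\subset\{\|b\|_\infty<\frac18\}$ be a neighbourhood of $0$ in $C^\infty(\mathbb T)$. No method that makes almost surely finitely many evaluations per step has $\mu_b$ as its unique invariant probability measure for every $b\in\mathcal U$.*

*Proof.* We use a Gaussian prior, as in average case complexity [24]. Let $b$ be a centred Gaussian Fourier series whose independent coefficients have positive, rapidly decreasing variances. Then $b\in\mathcal U$ with positive probability, and every nonzero distribution applied to $b$ has positive variance.

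Start from $(z_0,\gamma_b(z_0))$, with $z_0$ uniform and independent of $b$. Condition on $z_0$, on the auxiliary randomness, and on the data available when the method stops. These data are $\gamma_b(z_0)$ and finitely many point values of derivatives of $b$. Each query is determined by the earlier data. By induction on the number of queries, the conditional law of $b$ is the Gaussian law obtained by conditioning on these linear functionals.

Let $(z_1,y_1)$ be the output. The functional $b\mapsto\gamma_b(z_1)$ is represented by a density whose only jump is at $z_1$. If $z_1\ne z_0$, it is not a linear combination of $b\mapsto\gamma_b(z_0)$ and of distributions supported at points. Its conditional variance is then positive, so $y_1=\gamma_b(z_1)$ has conditional probability zero.

For almost every $b\in\mathcal U$, invariance of $\mu_b$ therefore forces $z_1=z_0$ almost surely. The normalized restrictions of $\mu_b$ to arcs are then invariant too, contradicting uniqueness. $\square$

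### 6.2 The transition law cannot be exact

**Theorem 6.2.** *Fix $h>0$, $x\in\mathbb T$ and an integer $s$. No method with at most $s$ evaluations produces the exact law of $X(h)$ for $dX=b(X)\,dt+dW$, $X(0)=x$, for all $b$ in a neighbourhood of $0$ in $C^\infty(\mathbb T)$.*

*Proof.* Suppose that such a method exists. We apply the polynomial method for decision trees [19]. Take smooth $b_1,\dots,b_{s+1}$ with disjoint supports. Let $b=a\sum_j\iota_jb_j$, where $\iota_j\in\{0,1\}$ and $a$ is small.

An evaluation depends on at most one $\iota_j$. For fixed auxiliary randomness, $\phi(X_1)$ is therefore a polynomial of degree at most $s$ in $\iota$. Hence the alternating sum of $\mathbb E\phi(X_1)$ over $\iota\in\{0,1\}^{s+1}$ vanishes.

Let $\mathcal H_t$ be the heat semigroup. Since $\|\partial\mathcal H_t\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$, there is a convergent expansion $\mathbb E\phi(X(h))=\sum_j\Lambda_j(b,\dots,b)$, where

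$$\Lambda_j(b_1,\dots,b_j)=\int_{t_0+\dots+t_j=h}\big(\mathcal H_{t_0}b_1\partial\mathcal H_{t_1}\cdots b_j\partial\mathcal H_{t_j}\phi\big)(x).$$

The $L^1$ bound $Ct^{-1/2}$ on the derivative of the heat kernel shows that $\Lambda_j$ has an integrable kernel on $\mathbb T^j$.

Divide the alternating sum by $a^{s+1}$ and let $a\to0$. The symmetrization of $\Lambda_{s+1}$ must vanish on all functions with disjoint supports. Its kernel is then zero off the diagonals, hence almost everywhere. It follows that

$$0=\Lambda_{s+1}(1,\dots,1)=\frac{h^{s+1}}{(s+1)!}\,\mathcal H_h\phi^{(s+1)}(x).$$

This fails for at least one of $\phi=\cos(2\pi\,\cdot)$ and $\phi=\sin(2\pi\,\cdot)$. $\square$

## 7 Conclusion

On the torus, Hörmander's condition is enough to remove the bias for the invariant measure at a fixed small stepsize. This is compatible with any finite weak order and a fixed number of evaluations per step, and it needs no knowledge of the density. Theorem 6.2 shows that the same cannot be achieved for the transition law. The gap between finite time and long time accuracy identified in [1] thus extends to exactness itself.

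We have not quantified the stepsize threshold or the dependence of the mixing constants on $h$, and we report no numerical experiments. Outside the class of Section 5, an efficient implementation remains open, mainly because $\Gamma$ is not elementary and $\dim\mathfrak h$ grows rapidly with $m$, $r$ and $p$.

## 8 Appendix

*Proof of Lemma 2.2.* We use two standard results.

First, suppose that a Stratonovich equation has smooth coefficients with polynomially growing derivatives and satisfies the parabolic Hörmander condition. Suppose also that the solution, its derivatives in the initial point and its inverse Jacobian have moments of all orders, locally uniformly in time. Then the solution at time $1$ is nondegenerate in the sense of Malliavin [10, Sect. 4].

Second, a nondegenerate random vector $y_1$ has a Schwartz density. For each multi-index $\beta$, there is $H_\beta\in\bigcap_{j<\infty}L^j$ with $\mathbb E\,\partial^\beta\phi(y_1)=\mathbb E[\phi(y_1)H_\beta]$ for all test functions $\phi$ [20, Sect. 2.1].

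The process $y_t$ solves an autonomous equation on $\mathfrak h$ with drift $[e_0,y]$ and noise fields $Y_1,\dots,Y_m$. The system is polynomial and strictly triangular with respect to the weights, so all the required moments are finite. The noise fields, together with their iterated brackets with each other and with the drift, generate all right-invariant fields on $\exp\mathfrak h$. Both results therefore apply.

In particular, $|\partial^\beta\Gamma_1(y)|=\Gamma_1(y)\,|\mathbb E(H_\beta\mid y_1=y)|$ almost everywhere. Hence every $\partial^\beta\Gamma_1/\Gamma_1$ has moments of all orders under $\Gamma_1\,dy$.

Fix an integer $j>\max(2,\dim\mathfrak h)$, and put $v=(\Gamma_1+s)^{1/j}$ for $s\in(0,1]$. Each derivative of $v$ of order one, two or three is a linear combination of terms

$$(\Gamma_1+s)^{1/j}\prod_{l=1}^{n}\frac{\partial^{\beta_l}\Gamma_1}{\Gamma_1+s},\qquad n\ge1 .$$

The $j$-th power of the modulus of such a term is at most $\Gamma_1\prod_l|\partial^{\beta_l}\Gamma_1/\Gamma_1|^j$ almost everywhere. Thus $\nabla v$ and $\nabla^2v$ are bounded in $W^{1,j}$, and hence in $L^\infty$, uniformly in $s$.

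Differentiate $\Gamma_1+s=v^j$ and let $s\to0$. Since $\Gamma_1$ is bounded, this gives $|\nabla\Gamma_1|+|\nabla^2\Gamma_1|\le C_j\Gamma_1^{1-2/j}$. As $j$ is arbitrarily large, the lemma follows. $\square$

*Proof of Lemma 2.3.* If an invariant probability measure $\pi$ charges $U$, then $\pi\ge c\,\pi(U)\,\mathrm{Leb}|_{B_U}$. Distinct ergodic measures are mutually singular, so at most one of them charges each $U$. Their supports thus form a countable, locally finite family of disjoint closed sets.

By ergodic decomposition, these supports cover $\operatorname{supp}\mu$. The connected set $B$ lies in one of them, and no other ergodic measure can charge $B$. The hypothesis therefore leaves exactly one ergodic measure, which is $\mu$.

For the second assertion, take a neighbourhood $U$ as in (5) of a point of $\operatorname{supp}\mu$. By compactness, the Feller property and uniqueness, the Cesàro averages of $P^n(x,\cdot)$ converge weakly to $\mu$. For every $x$, we thus have $P^j(x,U)>0$ for some $j$. By lower semicontinuity, this probability is bounded below near $x$.

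Compactness and the positive holding probability now give a single $n_0$ with $\inf_xP^{n_0}(x,U)>0$. By (5), the kernel $P^{n_0+1}$ satisfies Doeblin's condition. Uniform geometric ergodicity and the law of large numbers from every initial point follow [18, Chaps. 16 and 17]. $\square$

## References

[1] A. Abdulle, G. Vilmart, and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.*, 52(4):1600–1622, 2014.

[2] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 15(4):2422–2444, 2005.

[3] J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47(3):1288–1320, 2019.

[4] J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

[5] J. Blanchet and F. Zhang. Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.*, 52(4):1003–1034, 2020.

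[6] N. Bou-Rabee and E. Vanden-Eijnden. Pathwise accuracy and ergodicity of Metropolized integrators for SDEs. *Comm. Pure Appl. Math.*, 63(5):655–696, 2010.

[7] A. Busnot Laurent and S. Macé. Post-processed frozen-flow methods for the long time sampling of ergodic dynamics on Riemannian manifolds. arXiv:2606.06150, 2026.

[8] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

[9] S. M. Ermakov, V. V. Nekrutkin, and A. S. Sipin. *Random Processes for Classical Equations of Mathematical Physics*. Kluwer, 1989.

[10] M. Hairer. On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.*, 135:650–666, 2011.

[11] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119:147–171, 1967.

[12] Y. Iguchi, S. Livingstone, N. Nüsken, G. Vasdekis, and R.-Y. Zhang. Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm. arXiv:2405.14373, 2024.

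[13] S. Kusuoka. Approximation of expectation of diffusion processes based on Lie algebra and Malliavin calculus. *Adv. Math. Econ.*, 6:69–83, 2004.

[14] A. Laurent and G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.*, 89:169–202, 2020.

[15] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 22:230–237, 1972.

[16] T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460:169–198, 2004.

[17] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 48(2):552–577, 2010.

[18] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

[19] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4:301–313, 1994.

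[20] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

[21] G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2(4):341–363, 1996.

[22] L. P. Rothschild and E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.*, 137:247–320, 1976.

[23] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8(4):483–509, 1990.

[24] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[25] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.*, 37(1):A201–A220, 2015.
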